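# Randomized Smoothing Beyond the Curse of Dimensionality: Optimal Worst-Class Certificates from Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing with additive noise loses a factor $\sqrt d$ in the $\ell_\infty$ radius it certifies on $d$-dimensional inputs. We prove that, for more general smoothing, the dimension can be replaced by the description length of the input under a generative prior. For every threat metric of Markov type 2 and every finitely supported prior, there is a smoothing channel that obeys the same symmetrized KL bound as Gaussian noise, and whose distortion obeys a PAC-Bayesian inequality at every input. On inputs described by $H$ nats, it turns an $\ell_p$ margin $r$ into a certified radius of order $r/\sqrt{H\min\{p,\log d\}}$, for $2\le p\le\infty$. We show that this rate is optimal. For separated classes, the certified error of every class at this radius is at most eight times its clean error, plus the mass that the prior fails to describe. For $\ell_p$ we also give an explicit algorithm whose certificate remains sound when the prior is wrong. As a by-product, we determine the separation modulus of $N$-point subsets of $\ell_p$ up to absolute constants.

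## 1. Introduction

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) certifies a classifier by letting it vote on random versions of the input. It needs no access to the classifier's internals, which is why it scales to large networks.

Its best-known limitation appears outside $\ell_2$. For $p>2$, additive noise certifies an $\ell_p$ radius smaller than the noise level by a factor $d^{1/2-1/p}$, and changing the shape of the noise does not help (Yang et al., 2020; Blum et al., 2020; Kumar et al., 2020). High-resolution data often carry far less information than their dimension suggests. It is natural to ask whether the dimension is the right parameter.

A second concern is that robustness is distributed unevenly over classes (Xu et al., 2021). Jin et al. (2025) studied this for smoothed classifiers and bounded the worst-class error through the spectrum of a confusion matrix. Their bound concerns the prediction at the unperturbed input. It leaves open the question that motivates it: at what radius can every class be certified?

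In this work we address both questions. We replace additive noise by a general channel, chosen from a prior on inputs and without labels, and determine the radius that such channels can guarantee. The main step is a duality argument. Any obstruction to a good channel defines a reversible random walk, and running that walk produces a channel that overcomes the obstruction. Our contributions are as follows.

- We prove a PAC-Bayesian bound for smoothing in general metrics (Thm. 3.1). It yields worst-class certified error bounds at a radius governed by description length (Thm. 3.2). It covers $\ell_p$, the spectral norm and the 2-Wasserstein distance.
- For $\ell_p$ with $p\ge2$, we give an explicit channel that uses polynomially many quantile queries to the prior (Thm. 4.1). Its soundness does not depend on the answers.
- We prove a matching lower bound for all channels, including adaptive and input-dependent ones (Thm. 5.1). We also obtain a sharp theorem on random partitions (Cor. 5.2).

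## 2. Preliminaries

Let $(\mathcal X,\operatorname{dist})$ be the input space with its threat metric, and let $\mathbb B(x,r)$ be a closed ball. The labels are $\{1,\dots,d_y\}$. The data distribution $\mathcal D$ has class-conditional distributions $\mathcal D_j$. The clean error of a possibly randomized classifier $f$ on class $j$ is $\operatorname{err}_j(f)$. For $\ell_p^d$ with $p\ge2$ and $d\ge4$, write $\bar p=\min\{p,\log_2d\}$.

**Randomized smoothing** uses a channel $K$, which assigns an output distribution $K_x$ to each input. The vote for class $j$ is $\mathbb P_{Z\sim K_x}(f(Z)=j)$, and the smoothed classifier returns the class with the largest vote. Call $K$ *$\sigma$-stable* if
$$\operatorname{TV}(K_x,K_{x'})\le \frac{\operatorname{dist}(x,x')}{2\sigma}\qquad\text{for all }x,x'\in\mathcal X. \tag{1}$$
Post-processing preserves stability. If the top vote at $x$ is at least $p_a$ and all others are at most $p_b$, then (1) fixes the prediction at all distances below $\sigma(p_a-p_b)$. In particular, a vote of $3/4$ certifies radius $R=\sigma/2$. The **certified error** of class $j$ at that radius is
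$$\operatorname{cert}_j(f)=\mathcal D_j\{x:\ \mathbb P_{Z\sim K_x}(f(Z)=j)<3/4\}.$$

Write $D_{\rm sym}(\mu,\nu)=D_{\rm KL}(\mu\|\nu)+D_{\rm KL}(\nu\|\mu)$. Gaussian noise of variance $\sigma^2$ has $D_{\rm sym}(K_x,K_{x'})=\|x-x'\|_2^2/\sigma^2$. Pinsker's inequality gives $D_{\rm sym}\ge4\operatorname{TV}^2$.

A **prior** is a distribution $P$ with finite support $\mathcal Z\subseteq\mathcal X$, such as a generative model of quantized images. The size of $\mathcal Z$ plays no role. The **description length** of $x$ at resolution $\rho$ is
$$H_\rho(x)=\ln\frac1{P(\mathbb B(x,\rho))}.$$
If the data have a $\rho$-cover of size $N$, the uniform prior on that cover gives $H_\rho\le\ln N$ on the data. Mixing one prior per class costs only an additive $\ln d_y$.

**Markov type** (Ball, 1992) measures how fast random walks can move. The space has Markov type 2 with constant $M\ge1$ if every stationary reversible Markov chain on a finite set, mapped arbitrarily into $\mathcal X$, satisfies
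$$\mathbb E\operatorname{dist}(X_0,X_n)^2\le M^2n\,\mathbb E\operatorname{dist}(X_0,X_1)^2\qquad(n\ge1). \tag{2}$$

**Theorem 2.1** (Ball, 1992; Naor et al., 2006; Ohta, 2009). *Hilbert space has $M=1$. For $2\le p<\infty$, the space $\ell_p$ and the Schatten $p$-class have $M\le4\sqrt{p-1}$. Alexandrov spaces of nonnegative curvature, including the 2-Wasserstein space over $\mathbb R^k$, have $M\le1+\sqrt2$.*

The Schatten case uses the smoothness inequality of Ball et al. (1994). Since $\|v\|_p\le\|v\|_{\bar p}\le2\|v\|_p$, the space $\ell_p^d$ has $M\le8\sqrt{\bar p}$ for all $2\le p\le\infty$. The same comparison applies to the spectral norm.

## 3. Worst-class certified error bound for smoothed classifiers

This section has two steps. The first produces a channel that is stable everywhere and moves compressible inputs very little. The second converts this into a guarantee for each class.

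*Remark. Stability holds at every pair of inputs, including adversarial inputs far from the data. The prior affects only how far the channel moves an input. It never affects the validity of a certificate.*

**Theorem 3.1.** *Let $\mathcal X$ have Markov type 2 with constant $M$. For every prior $P$ and every $\sigma>0$, there is a channel $K$ with outputs in $\mathcal Z$ such that, for all $x,x'\in\mathcal X$,*
$$D_{\rm sym}(K_x,K_{x'})\le\frac{\operatorname{dist}(x,x')^2}{\sigma^2}, \tag{3}$$
$$\mathbb E_{Z\sim K_x}\operatorname{dist}(x,Z)^2\le2\min_Q\Big\{\mathbb E_{Z\sim Q}\operatorname{dist}(x,Z)^2+M^2\sigma^2D_{\rm KL}(Q\|P)\Big\}. \tag{4}$$
*In particular, $K$ is $\sigma$-stable, and the right side of (4) is at most $2\rho^2+2M^2\sigma^2H_\rho(x)$ for every $\rho\ge0$.*

Inequality (3) is stronger than (1). By data processing, a vote $p_a>1/2$ certifies radius
$$\sigma\sqrt{(p_a-\tfrac12)\ln\tfrac{p_a}{1-p_a}}.$$
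As $p_a\to1$, this has the same order as the Gaussian certificate, but it is measured in the threat metric.

**Theorem 3.2.** *Fix $r,H>0$, and set*
$$\sigma=\frac r{6M\sqrt H},\qquad R=\frac\sigma2=\frac r{12M\sqrt H},\qquad \varepsilon_j=\mathcal D_j\{x:H_{r/6}(x)>H\}.$$

*(a) With the channel of Thm. 3.1, every deterministic classifier $f$ and every class $j$ satisfy*
$$\operatorname{cert}_j(f)\le\mathcal D_j\{x:\ f(z)\ne j\text{ for some }z\in\mathcal Z\cap\mathbb B(x,r)\}+\varepsilon_j .$$

*(b) Suppose the classes are supported on sets at mutual distance greater than $2r$. There is a $\sigma$-stable channel, built from $P$ and the input marginal of $\mathcal D$, for which every possibly randomized $f$ and every $j$ satisfy*
$$\operatorname{cert}_j(f)\le8\operatorname{err}_j(f)+\varepsilon_j .$$

*(c) In the setting of (b), fix a prior $\mathcal P$ on classifiers. Draw $m$ examples and condition on their labels, with at least $m_{\min}\ge8$ in each class. With probability at least $1-\delta$, every Gibbs classifier $\mathcal Q$ satisfies*
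$$\max_j\operatorname{cert}_j(\mathcal Q)\le8\max_j\widehat{\operatorname{err}}_j(\mathcal Q)+8\sqrt{\frac{D_{\rm KL}(\mathcal Q\|\mathcal P)+\ln(2d_y\sqrt m/\delta)}{2m_{\min}}}+\max_j\varepsilon_j ,$$
*where $\widehat{\operatorname{err}}_j$ is the clean training error on class $j$.*

Part (a) asks $f$ to be correct only on nearby points that the prior can generate. Part (b) asks for no robustness of $f$ at all. In (c), the empirical term is the largest column sum of the off-diagonal confusion matrix. It is at most $\sqrt{d_y}$ times that matrix's spectral norm, which is the type of quantity that Jin et al. (2025) regularize.

The resulting ratio of margin to certified radius is as follows.

| Threat model | $r/R$ |
|---|---|
| $\ell_\infty^d$, or the spectral norm on $d\times d$ matrices | $O(\sqrt{H\log d})$ |
| $\ell_p$, $2\le p<\infty$ | $O(\sqrt{pH})$ |
| 2-Wasserstein distance | $O(\sqrt H)$ |
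| $\ell_p$, $1\le p\le2$ | $O(H^{1/p})$ |
| any metric | $O(H)$ |

For the last two rows, apply the theorems to the metrics $\|x-x'\|_p^{p/2}$ and $\sqrt{\operatorname{dist}}$. Both have $M=1$. The first embeds isometrically in Hilbert space (Schoenberg, 1938), and the second satisfies (2) by the triangle inequality.

### 3.1 Proof for Theorems 3.1 and 3.2

Conditions (3) and (4) are convex in $K$. The following lemma shows that every weighted average of them can be met. Write $D_x(K)$ and $\Gamma(x)$ for the left and right sides of (4).

**Lemma 3.3.** *Let $F\subseteq\mathcal X$ be finite. Give each $x\in F$ a weight $\alpha_x>0$, and each unordered pair a weight $\kappa_{xx'}\ge0$. There are distributions $(K_x)_{x\in F}$, strictly positive on $\mathcal Z$, with*
$$\sum_x\alpha_x\big(D_x(K)-\Gamma(x)\big)+\sum_{\{x,x'\}}\kappa_{xx'}\Big(D_{\rm sym}(K_x,K_{x'})-\frac{\operatorname{dist}(x,x')^2}{\sigma^2}\Big)\le0. \tag{5}$$

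**Sketch of proof.** The weights define a reversible random walk on $F$. Run it from $x$, and encode its endpoint with the minimizer in (4). The divergence terms in (5) are exactly the rate at which relative entropy to $P$ decreases. Their time integral is therefore at most the initial KL term. Markov type bounds the distance travelled. See App. A. □

A separating hyperplane and compactness then give Thm. 3.1. Thm. 3.2 follows from Markov's inequality and, for (b), from resampling a data point given the channel output. App. A and App. B contain the complete proofs.

## 4. Quantile smoothing

Thm. 3.1 is an existence result. We now give an explicit channel for $\ell_p$, by an independent argument. It maintains weights $w$ on $\mathcal Z$ and a posterior $Q\propto wP$. It asks randomized questions about $x$, and each answer either reduces the total weight or allows a finer resolution.

A **report** lists, for each coordinate $i$, numbers
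$$a_{i,J}\le\dots\le a_{i,0}=b_{i,0}\le\dots\le b_{i,J}.$$
It may depend on earlier outcomes, but not otherwise on $x$. It is *valid* if, for $0\le j\le J$ and $k=2^j$,
$$Q(u_i>b_{i,j})\le\tfrac32\,2^{-k},\qquad Q(u_i\ge b_{i,j})\ge\tfrac12\,2^{-k},$$
and the reflected inequalities hold for $a_{i,j}$. Exact quantiles are valid.

For $j<J$, call $[b_{i,j},b_{i,j+1}]$ and $[a_{i,j+1},a_{i,j}]$ the *gaps of order* $k=2^j$. Put $L=2^J$ and $\ell_i=b_{i,J}-a_{i,J}$. Since $2\sum_{j<J}(\sqrt{2^j/L}+1/J)<7$, every coordinate of every report has a gap whose length $3\Delta_i$ and order $k_i$ satisfy
$$\Delta_i\ge\frac{\ell_i}{21}\Big(\sqrt{k_i/L}+\frac1J\Big). \tag{6}$$
Select the first such gap.

**Algorithm 1: quantile smoothing, for $2\le p<\infty$**

Let $L=2^J$ satisfy $p/2<L\le p$. Put $C_0=2\cdot10^6$ and $S_{\max}=1/(C_0L\sigma^2)$. To *penalize* a set is to multiply $w$ by $2^{-L}$ on it. Let $\operatorname{clip}$ denote truncation to $[0,1]$.

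Given $x$ and a norm bound $B$, initialize $r=B$, $Z=0$, $S=0$ and $w\equiv1$. While $S+L/r^2\le S_{\max}$, do the following.

1. Obtain a report.
2. If $\|\ell\|_p>r$, **probe**. Draw $i$ with probability $\lambda_i=\ell_i^p/\|\ell\|_p^p$. Suppose its selected gap is an upper gap $[t,t+3\Delta_i]$. For a lower gap, reflect the coordinate. Put $\theta_i=\operatorname{clip}((x_i-t-\Delta_i)/\Delta_i)$.
   - With probability $\sin^2(\frac\pi2\theta_i^{k_i})$, the outcome is *high*. Penalize $\{u_i\le t\}$ and set $c=k_i$.
   - Otherwise it is *low*. Penalize $\{u_i\ge t+3\Delta_i\}$ and set $c=4^{-k_i}$.
3. If $\|\ell\|_p\le r$, **search**. Set $c=L$. Put $y_{i,+}=(x_i-b_{i,J})_+$, $y_{i,-}=(a_{i,J}-x_i)_+$ and $\theta=\operatorname{clip}(\|y\|_p/r-1)$.
   - With probability $\cos^2(\frac\pi2\theta)$, the outcome is *close*.
   - Otherwise draw $(i,\pm)$ with probability $y_{i,\pm}^p/\|y\|_p^p$. Penalize $\{u_i\le b_{i,J}\}$ for $+$, and $\{u_i\ge a_{i,J}\}$ for $-$.
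4. Add $c/r^2$ to $S$. If the outcome was close, set $Z=(b_{i,0})_i$ and halve $r$.

Return $Z$. For $p>\log_2d$, including $p=\infty$, run the algorithm with $\bar p$ and $2\sigma$.

**Theorem 4.1.** *Let $2\le p\le\infty$. For arbitrary reports, Alg. 1 is $\sigma$-stable on $\ell_p^d$ and takes at most $dB^2/\sigma^2$ steps. If the reports are valid, then for each $\|x\|_2\le B$, $\rho\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|Z-x\|_p\le C\Big(\rho\log\bar p+\sigma\sqrt{\bar p\,\big(H_\rho(x)+\bar p+\ln(1/\delta)\big)}\Big),$$
*where $C$ is an absolute constant.*

**Sketch of proof.** The Fisher information of a step is at most $C_0L$ times its expected contribution to $S$, so the stopping rule enforces stability. A step that is not close shrinks the total weight by a factor $e^{-c/5}$, while points near $x$ are rarely penalized. Only about $H_\rho(x)$ units of $c$ can therefore be spent. See App. C. □

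The weight $w$ is a product of functions of single coordinates. Exact reports therefore take polynomial time for mixtures of product distributions and for hidden Markov models, even when $\mathcal Z$ is exponentially large. A sampler for $Q$ also suffices. All quantile levels are at least $1/d$, so by Chernoff's bound the empirical quantiles of $O(d\log(d/\delta'))$ samples are valid with probability $1-\delta'$. A learned predictor may supply the reports without endangering soundness.

## 5. Tightness and consequences

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le p\le\infty$, $R>0$, $n\ge1$ and $d\ge128n$, and put $L=\lfloor\min\{p,n,\log_2(d/(64n))\}\rfloor$. There is a set $\mathcal Z\subset\mathbb R^d$ of at most $2^n$ points for which the following holds.*

*If a channel with outputs in $\mathbb R^d$ satisfies $\operatorname{TV}(K_x,K_{x'})\le\tau$ whenever $x,x'\in\mathcal Z$ and $\|x-x'\|_p\le R$, then some $x\in\mathcal Z$ has*
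$$\mathbb P_{Z\sim K_x}\big(\|Z-x\|_p\ge c_0R\sqrt{Ln}\big)\ge\frac7{16}-\frac\tau2 .$$
*For $1\le p\le2$ and $d\ge n$, the same holds with $n^{1/p}$ in place of $\sqrt{Ln}$.*

The proof is in App. D.

**Tightness of the radius.** Take the uniform prior on $\mathcal Z$, so that $H=n\ln2$ suffices. A $2R$-stable channel has $\tau=1/4$, and the probability above exceeds $1/4$. If $r<c_0R\sqrt{Ln}$, the classifier that is correct exactly on $\mathbb B(x,r)$ then receives less than $3/4$ of the vote at $x$.

Thus the radius in Thm. 3.2(a) is optimal for $\ell_p$, up to a constant, whenever $\bar p\le H\le d^{0.99}$ and $d$ is large. The theorem is not tied to definition (1): any channel for which a vote of $3/4$ certifies the closed ball of radius $R$, for every base classifier, has $\tau\le3/4$.

**Comparison with additive noise.** Let the data be uniform on $\{\pm e_1,\dots,\pm e_d\}$ and labeled by sign. Thm. 3.2 certifies every point at $\ell_\infty$ radius $\Omega(1/\log d)$.

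Now take Gaussian noise with any covariance $\Sigma$. A shift by $v$ has total variation at most $\sqrt{v^\top\Sigma^{-1}v/(2\pi)}$, with equality to first order. Apply (1) along sign vectors and average the squares. This gives $\operatorname{tr}\Sigma^{-1}\le\pi/(2\sigma^2)$, and hence $\sum_i\operatorname{TV}(K_{e_i},K_{-e_i})^2\le\sigma^{-2}$. Certifying both $e_i$ and $-e_i$ requires total variation at least $1/2$. So every base classifier has
$$\max_j\operatorname{cert}_j(f)\ge\frac12-\frac2{\sigma^2d}.$$
Gaussian noise therefore needs $\sigma=O(d^{-1/2})$ here, even when it is tailored to the data.

**Random partitions.** The *separation modulus* of a finite metric space is the least $s$ with the following property. For every $D>0$, some random partition into sets of diameter at most $D$ separates each pair $x,x'$ with probability at most $s\operatorname{dist}(x,x')/D$.

**Corollary 5.2.** *Every $N$-point metric space of Markov type 2 with constant $M$ has separation modulus at most $8M\sqrt{2\ln N}+4$. For $2\le p\le\infty$, the largest separation modulus of an $N$-point subset of $\ell_p$ is*
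$$\Theta\big(\sqrt{\min\{p,\log N\}\,\log N}\big),$$
*with absolute constants.*

The proof is also in App. D.

## 6. Related work

The lower bounds of Yang et al. (2020), Blum et al. (2020) and Kumar et al. (2020) concern noise whose law does not depend on the input. Súkeník et al. (2022) showed that varying a Gaussian's variance with the input also suffers in high dimension. Awasthi et al. (2020) and Pfrommer et al. (2023) exploit linear low-dimensional structure. Lyu et al. (2024) give the closest framework to Alg. 1: they certify adaptive multi-step smoothing by privacy composition and learn an input mask. Carlini et al. (2023) and Xiao et al. (2023) apply a generative model after Gaussian noise, and the resampling in Thm. 3.2(b) follows that idea. To our knowledge, none of these works bounds the $\ell_\infty$ radius in terms of description length for general priors.

Alg. 1 follows the pattern of the median mechanism (Roth and Roughgarden, 2010) and private multiplicative weights (Hardt and Rothblum, 2010). If pixels are treated as queries, those methods already lead to $\sqrt H$ times logarithmic factors for $\ell_\infty$. The quantile gaps and the accounting by Fisher information give the optimal factor and handle every $p\ge2$. The last row of our table also follows from the exponential mechanism (McSherry and Talwar, 2007).

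The separation modulus is $O(\log N)$ for all metrics (Bartal, 1996) and $\Theta(\sqrt{\log N})$ in the worst case for $\ell_2$ (Charikar et al., 1998). Naor (2017) treated $1\le p\le2$ and asked whether $\sqrt{\log N}$ is the right order for fixed $p>2$. Naor and Ren (2025) and Krauthgamer et al. (2025) proved this using the Mazur map. The best dependence on $p$ that we know from those works is $p^2$. Cor. 5.2 gives the optimal $\sqrt p$ and applies to every space of Markov type 2.

Two ideas in App. A have earlier forms. Ball (1992) turned dual multipliers into a reversible chain in order to extend Lipschitz maps. Erschler and Karlsson (2010) and Benjamini et al. (2015) used entropy increments to compare random walks started at neighboring points.

## 7. Conclusion

For general channels, the cost of smoothing is governed by the description length of the data and the Markov type of the threat model. For separated, compressible classes, every class can be certified at the resulting radius with error proportional to its clean error.

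The results have limits. Thm. 3.1 is existential, and Thm. 3.2(b) uses an ideal resampler. Alg. 1 needs quantiles of a reweighted prior, its constants are large, and we have not tested it experimentally. The gain over additive noise requires $H\log d\ll d$. The lower bound concerns channels that must serve every base classifier.

## Impact Statement

This is a theoretical study. A prior that describes one class poorly increases that class's term $\varepsilon_j$, so priors used for certification should be evaluated class by class.

## A. Proof for Lemma 3.3 and Theorem 3.1

**Proof of Lemma 3.3.** Rescale all weights so that $\sum_x\alpha_x=1$. The minimum in (4) is attained by
$$Q_x(z)\propto P(z)\exp\big(-\operatorname{dist}(x,z)^2/(M^2\sigma^2)\big),$$
which is strictly positive on $\mathcal Z$.

Let $(X_t)$ be the continuous-time chain on $F$ that jumps from $x$ to $x'$ at rate $\kappa_{xx'}/\alpha_x$, with $X_0\sim\alpha$. It is stationary and reversible. Define
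$$K^t_x=\mathbb E[Q_{X_t}\mid X_0=x],\qquad \Phi(t)=\sum_x\alpha_xD_{\rm KL}(K_x^t\|P),\qquad \mathcal E=\sum_{\{x,x'\}}\kappa_{xx'}\operatorname{dist}(x,x')^2 .$$

*Divergence.* The backward equation is $\alpha_x\dot K_x^t=\sum_{x'}\kappa_{xx'}(K^t_{x'}-K^t_x)$. Use $\sum_z\dot K_x^t(z)=0$ and combine the two orders of each pair:
$$\Phi'(t)=\sum_{x,x'}\kappa_{xx'}\sum_z\big(K^t_{x'}(z)-K^t_x(z)\big)\ln\frac{K_x^t(z)}{P(z)}=-\sum_{\{x,x'\}}\kappa_{xx'}D_{\rm sym}(K_x^t,K_{x'}^t).$$
Since $\Phi\ge0$, the last sum has average at most $\Phi(0)/T$ over $t\in[0,T]$.

*Distortion.* Let $\mathcal L$ be the generator. For large $n$, the matrix $I+t\mathcal L/n$ is a transition matrix, reversible for $\alpha$, with mean squared step $2t\mathcal E/n$. Apply (2) and let $n\to\infty$:
$$\mathbb E\operatorname{dist}(X_0,X_t)^2\le2M^2t\mathcal E .$$
Draw $Z\sim Q_{X_t}$. The triangle inequality and stationarity give
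$$\sum_x\alpha_xD_x(K^t)=\mathbb E\operatorname{dist}(X_0,Z)^2\le4M^2t\mathcal E+2\sum_x\alpha_xD_x(Q).$$

*Combination.* By the choice of $Q_x$,
$$\sum_x\alpha_x\Gamma(x)=2\sum_x\alpha_xD_x(Q)+2M^2\sigma^2\Phi(0).$$
So the left side of (5), evaluated at $K^t$ and averaged over $[0,T]$, is at most
$$2M^2T\mathcal E-2M^2\sigma^2\Phi(0)+\frac{\Phi(0)}T-\frac{\mathcal E}{\sigma^2}.$$
This is zero for $T=1/(2M^2\sigma^2)$. Hence some $K^t$ satisfies (5). □

**Proof of Theorem 3.1.** Fix a finite $F$ and $\eta>0$. Write the constraints (3) and (4) on $F$ as $g(K)\le0$. Each coordinate of $g$ is a finite convex function on strictly positive channels.

Suppose no such channel has $g(K)<\eta\mathbf 1$. The set $\{u:u>g(K)\text{ for some }K\}$ is open, convex and closed upward, and it misses $\eta\mathbf 1$. A separating hyperplane gives nonnegative weights, summing to one, under which the weighted sum of $g(K)$ is at least $\eta$ for every $K$.

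The coordinates coming from (4) are bounded. We may therefore increase their weights slightly, making them all positive, while the weighted sum stays at least $\eta/2$. This contradicts Lemma 3.3.

Thus every finite collection of constraints can be met within any $\eta>0$. The set of all channels is a product of simplices, so it is compact. Each relaxed constraint is closed, because $D_{\rm sym}$ is lower semicontinuous. The finite intersection property gives a channel satisfying (3) and (4) everywhere.

Pinsker's inequality gives (1), so $K$ is continuous and in particular measurable. The last assertion follows by taking $Q=P(\cdot\mid\mathbb B(x,\rho))$. □

## B. Proof for Theorem 3.2

If $H_{r/6}(x)\le H$, Thm. 3.1 gives $\mathbb E\operatorname{dist}(x,Z)^2\le r^2/9$. Hence
$$\mathbb P_{Z\sim K_x}(\operatorname{dist}(x,Z)>r)\le1/9. \tag{7}$$

**(a)** If also $f=j$ on $\mathcal Z\cap\mathbb B(x,r)$, the vote for $j$ is at least $8/9$.

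**(b)** Let $(X,Y)\sim\mathcal D$, let $Z\sim K_X$, and let $E$ be the event $\operatorname{dist}(X,Z)\le r$. Given $Z=z$, the new channel outputs an independent draw $X'$ from the law of $X$ conditioned on $\{Z=z\}\cap E$. If that event is null, it outputs $z$. This is post-processing, so stability is preserved.

Conditioned on $E$ and $Z$, the points $X$ and $X'$ have the same law and both lie within $r$ of $Z$. By separation, they belong to the same class. Therefore
$$\mathbb P(E,\ Y=j,\ f(X')\ne j)=\mathbb P(E,\ Y=j,\ f(X)\ne j)\le\mathbb P(Y=j)\operatorname{err}_j(f).$$
Let $e(x)=\mathbb P(E,\ f(X')\ne j\mid X=x)$. Markov's inequality gives $\mathcal D_j\{e>1/8\}\le8\operatorname{err}_j(f)$. When $e(x)\le1/8$ and (7) holds, the vote for $j$ is at least $1-\frac19-\frac18>\frac34$.

**(c)** Maurer (2004) shows the following for a $[0,1]$-valued loss and $m_j\ge8$ independent examples. With probability $1-\delta'$, every $\mathcal Q$ satisfies
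$$\operatorname{kl}\big(\widehat{\operatorname{err}}_j(\mathcal Q)\,\|\operatorname{err}_j(\mathcal Q)\big)\le\frac{D_{\rm KL}(\mathcal Q\|\mathcal P)+\ln(2\sqrt{m_j}/\delta')}{m_j}.$$
Apply this to each class with $\delta'=\delta/d_y$. Then use Pinsker's inequality and part (b). □

## C. Proof for Theorem 4.1

It suffices to treat $p\le\log_2d$. The other case follows from $\|v\|_p\le\|v\|_{\bar p}\le2\|v\|_p$, using $2\sigma$ and $2\rho$. We condition on any independent randomness used for the reports.

Every step has $2^{-L}\le c\le L$, because $k_i\le L/2$. So $S\le S_{\max}$ throughout, and the number of steps is at most $2^LB^2S_{\max}\le dB^2/\sigma^2$.

### C.1 Stability

The possible runs form a finite tree, whose nodes carry states that do not depend on $x$. At a node $\nu$, let $\psi_\nu(x)$ be the unit vector of square roots of the outcome probabilities. Let $\Psi(x)$ be the corresponding vector for complete runs.

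Move $x$ along a line with velocity $v$, where $\|v\|_p=1$. All these vectors are locally Lipschitz along the line, and the following derivatives hold almost everywhere. A unit vector is orthogonal to its derivative, so induction on the tree gives
$$\|\dot\Psi\|_2^2=\sum_\nu\mathbb P_x(\text{reach }\nu)\,\|\dot\psi_\nu\|_2^2 . \tag{8}$$
We claim that at each node
$$4\|\dot\psi_\nu\|_2^2\le C_0L\,\bar c/r^2, \tag{9}$$
where $\bar c$ is the conditional expectation of $c$ at that node.

*Search.* Here $\psi=(\cos\frac\pi2\theta,\ \phi\sin\frac\pi2\theta)$, where $\phi=y^{p/2}/\|y^{p/2}\|_2$. We have $\|\dot y\|_p\le1$ and $|\dot\theta|\le1/r$. Where $\theta>0$ we have $\|y\|_p>r$, so Hölder's inequality gives
$$\|\dot\phi\|_2^2\le\frac{p^2}4\,\frac{\sum y_{i,\pm}^{p-2}\dot y_{i,\pm}^2}{\|y\|_p^p}\le\frac{p^2}{4r^2}.$$
Thus $4\|\dot\psi\|_2^2\le(\pi^2+p^2)/r^2\le7L^2/r^2$. Since $\bar c=L$, this proves (9).

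*Probe.* Omit coordinates with $\ell_i=0$. Put $g_i=\sin^2(\frac\pi2\theta_i^{k_i})\ge\theta_i^{2k_i}$ and $\bar c_i=k_ig_i+4^{-k_i}(1-g_i)$. Then
$$k_i\theta_i^{2k_i-2}\le16\,\bar c_i .$$
Indeed, for $\theta_i\ge1/4$ the left side is at most $16k_ig_i$. Otherwise it is at most $16k_i16^{-k_i}\le16\cdot4^{-k_i}$.

By (6), $\dot\theta_i^2\le441Lv_i^2/(k_i\ell_i^2)$. Hence
$$4\|\dot\psi\|_2^2=\pi^2\sum_i\lambda_ik_i^2\theta_i^{2k_i-2}\dot\theta_i^2\le16\cdot441\pi^2L\sum_i\lambda_i\bar c_i\frac{v_i^2}{\ell_i^2}.$$
Now $\bar c=\sum_i\lambda_i\bar c_i\ge2^{-L}$, and $\sum_i\lambda_i\bar c_i|v_i/\ell_i|^p\le L/\|\ell\|_p^p\le L/r^p$. Hölder's inequality gives
$$\sum_i\lambda_i\bar c_i\frac{v_i^2}{\ell_i^2}\le\frac{\bar c}{r^2}\Big(\frac L{\bar c}\Big)^{2/p}\le\frac{\bar c}{r^2}(L2^L)^{2/p}\le\frac{16\,\bar c}{r^2}.$$
Since $256\cdot441\pi^2<C_0$, (9) follows.

By (8) and (9), $4\|\dot\Psi\|_2^2\le C_0L\,\mathbb E S\le\sigma^{-2}$, where $S$ is the final value. The law of the run therefore moves in total variation at speed at most $\|\Psi\|_2\|\dot\Psi\|_2\le1/(2\sigma)$. Integrating along the line proves (1).

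### C.2 Distortion

Let $W=\mathbb E_{u\sim P}\,w(u)$. Let $G$ be the running sum of $c$ over steps whose outcome is not close.

*The total weight decreases.* For a valid report, such a step multiplies $W$ by at most the following factor.

- High, with $k=k_i$: $2^{-L}+(1-2^{-L})\frac32 2^{-k}$. This is at most $13/16$ for $k=1$, and at most $2^{-k/2}$ for $k\ge2$.
- Low: $1-\frac38 4^{-k_i}$.
- Search: $\frac52 2^{-L}$.

Each factor is at most $e^{-c/5}$. Hence
$$W\le e^{-G/5}. \tag{10}$$

*Nearby points keep their weight.* Assume $H_\rho(x)<\infty$. Fix $u\in\mathbb B(x,\rho)$, and consider a step with $r\ge336J\rho$.

A high outcome implies $x_i>t+\Delta_i$, and a low outcome implies $x_i<t+2\Delta_i$. So a probe penalizes $u$ only if $|u_i-x_i|>\Delta_i\ge\ell_i/(21J)$. This has probability at most
$$\sum_i\lambda_i\Big(\frac{21J|u_i-x_i|}{\ell_i}\Big)^p\le\Big(\frac{21J\rho}r\Big)^p\le16^{-L}.$$
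A search outcome $(i,\pm)$ penalizes $u$ only if $y_{i,\pm}\le|x_i-u_i|$. For each $i$, at most one of $y_{i,\pm}$ is positive. Conditioned on not being close, a search therefore penalizes $u$ with probability at most $(\rho/r)^p\le16^{-L}$.

A close outcome leaves $e^{-G/10}/w(u)$ unchanged. Conditioned on not being close, a step multiplies it in expectation by at most
$$e^{-2^{-L}/10}\,(1+2^L16^{-L})\le1,$$
because $L\ge2$. Thus $e^{-G/10}/w(u)$ is a nonnegative supermartingale until $r$ falls below $336J\rho$.

Average it over $u\sim P(\cdot\mid\mathbb B(x,\rho))$ and apply Ville's maximal inequality. With probability at least $1-\delta$, the average of $1/w(u)$ stays below $e^{G/10}/\delta$ throughout this period. Jensen's inequality then gives $W\ge\delta\,e^{-H_\rho(x)-G/10}$. Together with (10),
$$G\le G_*:=10\big(H_\rho(x)+\ln(1/\delta)\big).$$

*The algorithm reaches a fine scale.* Put
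$$r_*=\max\Big\{336J\rho,\ \sigma\sqrt{C_0L(G_*+2L)}\Big\}.$$
When the current scale is $r$, the earlier close outcomes occurred once at each of the scales $2r,4r,\dots$ So on the event above, whenever $r\ge r_*$,
$$S+\frac L{r^2}\le\frac{G_*+L/3+L}{r^2}\le S_{\max}.$$
The algorithm therefore stops only when $r<r_*$.

Finally, $\|x-Z\|_p\le6r$ holds throughout. It holds initially. A close outcome implies $\|y\|_p<2r$, so the new output is within $\|y\|_p+\|\ell\|_p<3r$ of $x$ before $r$ is halved. Hence $\|x-Z\|_p\le6r_*$ at termination. □

## D. Proof for Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** We embed a cube and use Assouad's method. Put $b=\lfloor n/L\rfloor$, $n'=bL\ge n/2$ and $m=64b$.

Draw independent uniform sign vectors $h_1,\dots,h_m\in\{\pm1\}^b$. For $u\in\{0,\pm1\}^b$, the Paley–Zygmund inequality gives $\mathbb P(|\langle h_t,u\rangle|\ge\|u\|_2/2)\ge3/16$. By Chernoff's bound, fewer than $3m/32$ indices $t$ succeed with probability at most $e^{-3m/128}<3^{-b}$. We can therefore fix the $h_t$ so that every such $u$ satisfies
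$$\frac1m\sum_t|\langle h_t,u\rangle|\ge\frac3{64}\|u\|_2\ge\frac{3\|u\|_0}{64\sqrt b}.$$

Let $A$ have the $d_0=2^Lm\le d$ rows $(s_1h_t,\dots,s_Lh_t)$, for $s\in\{\pm1\}^L$ and $t\le m$. Split $u\in\{0,\pm1\}^{n'}$ into blocks $u^{(1)},\dots,u^{(L)}$. For each $t$, some choice of $s$ gives the entry $\sum_j|\langle h_t,u^{(j)}\rangle|$. Since $L\le p$,
$$\|Au\|_p\ge m^{1/p}\,\frac{3\|u\|_0}{64\sqrt b}\ge d_0^{1/p}\,\frac{3\|u\|_0}{128\sqrt b}.$$

Let $\mathcal Z$ consist of the points $x(\omega)=R\,d_0^{-1/p}A\omega$ for $\omega\in\{0,1\}^{n'}$, padded with zeros. Neighboring vertices are at distance exactly $R$.

Draw $\omega$ uniformly and $Z\sim K_{x(\omega)}$. Let $x(\hat\omega)$ be a point of $\mathcal Z$ nearest to $Z$. Pairing vertices along each direction shows that each bit of $\hat\omega$ is wrong with probability at least $(1-\tau)/2$. So at least $n'/16$ bits are wrong with probability at least $(1-\tau)/2-1/16$. On that event,
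$$\|Z-x(\omega)\|_p\ge\tfrac12\|x(\hat\omega)-x(\omega)\|_p\ge\frac{3Rn'}{4096\sqrt b}=\frac{3R}{4096}\sqrt{Ln'} .$$
Some fixed $\omega$ attains this probability. For $p\le2$, use $x(\omega)=R\omega$ with $\omega\in\{0,1\}^n$ in the same argument. □

**Proof of Corollary 5.2.** Let $N\ge2$. Apply Thm. 3.1 with the uniform prior and $\sigma=D/(4M\sqrt{2\ln N})$. Then $\mathbb E\operatorname{dist}(x,Z)\le D/4$ for every $x$. Define
$$q_x(z)=K_x(z)\big(1-2\operatorname{dist}(x,z)/D\big)_+ .$$
This function has total mass at least $1/2$ and is supported within $D/2$ of $x$. It also satisfies $\|q_x-q_{x'}\|_1\le(1/\sigma+2/D)\operatorname{dist}(x,x')$.

Use correlated sampling (Kleinberg and Tardos, 2002). Draw independent pairs $(z_t,U_t)$, uniform on $\mathcal X\times[0,1]$, and assign $x$ to the first $t$ with $U_t<q_x(z_t)$. Each part has diameter at most $D$. A pair is separated with probability
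$$\frac{\|q_x-q_{x'}\|_1}{\sum_z\max\{q_x(z),q_{x'}(z)\}}\le\big(8M\sqrt{2\ln N}+4\big)\frac{\operatorname{dist}(x,x')}D .$$
For $\ell_p$, use Thm. 2.1 when $p\le\log N$, and Bartal's $O(\log N)$ bound otherwise.

For the lower bound, take the set of Thm. 5.1 with $n=\lfloor\log_2N\rfloor$, $R=1$ and $d$ large. Put $D=\frac12c_0\sqrt{Ln}$. A random partition of diameter at most $D$ defines a channel that outputs the first point of the part containing $x$. This channel never moves a point by more than $D$.

By Thm. 5.1 with $\tau=3/4$, some pair at distance at most $1$ has total variation greater than $3/4$. That pair is separated with probability greater than $3/4$. The modulus is therefore at least $3D/4$, and adding points to reach exactly $N$ cannot decrease it. □
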